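# When one more eigenvector helps: the critical eigengap of SCORE+

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCORE+, proposed by Jin, Ke and Luo, clusters a network with $K$ communities using $K+1$ eigenvectors whenever the relative gap between the $K$th and $(K+1)$th eigenvalues is at most $t=0.1$. This value was chosen empirically. We ask whether $t$ has a right value.

We study a degree-corrected block model in which a hidden trait of the nodes competes with the communities for the $K$th place in the spectrum. We show that there is a critical gap $1-\sqrt{Q_*}$, where $Q_*$ is the fraction of the variance of the trait explained by its best split into two groups. Below this gap, the extra eigenvector keeps all communities apart. If the trait acts additively, it also gives an exponential rate and, for a large enough signal, perfect clustering. Above this gap, the output can be independent of the truth. We then prove that $1/2\le Q_*\le 3/4$ for every log-concave trait. So the critical gap always lies between $1-\sqrt3/2\approx0.134$ and $1-1/\sqrt2\approx0.293$, and both constants are sharp.

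As a second contribution, we give a variant of SCORE+ that attains the exponential rate for any fixed number of traits, with no condition on the gap. All results allow weak signals and severe degree heterogeneity.

## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network whose $n$ nodes fall into $K$ communities. Given $(A,K)$, we wish to recover the community labels. Spectral methods such as SCORE [9] normally use $K$ eigenvectors for this. Jin, Ke and Luo [10] proposed a refinement, SCORE+, which takes one more eigenvector when
$$1-\hat\lambda_{K+1}/\hat\lambda_K\le t,\qquad t=0.1. \tag{1}$$

Among their eight data sets, (1) holds for two college friendship networks, and these are the two on which SCORE+ gains the most. Table 1 collects the published numbers. The Rayleigh quotient of a vector is the fraction of its variance that lies between the true communities. In both networks, it is larger for the $(K+1)$th eigenvector than for the $K$th.

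| Network | Gap in (1) | Rayleigh quotients of $\hat\xi_K,\ \hat\xi_{K+1}$ | SCORE errors | SCORE+ errors |
|---|---|---|---|---|
| Simmons | 0.0533 | 0.07, 0.31 | 268/1137 | 127/1137 |
| Caltech | 0.0236 | 0.32, 0.54 | 183/590 | 98/590 |

*Table 1: Values reported in [10]. Gaps and quotients are for the regularized Laplacian.*

One explanation for such a pattern is that friendships depend on several attributes, such as residence and age, while the labels record only one. An unrecorded attribute has its own eigenvector, which can displace a community eigenvector. But then adding the displaced eigenvector is not obviously enough. The unwanted coordinate is still present, and SCORE+ gives it the larger weight. Why should $k$-means ignore it, and for which gaps does it do so?

### 1.1 The degree-corrected block model with hidden traits

Node $i$ has a label $\ell_i\in\{1,\dots,K\}$ and an unobserved trait $z_i\in\mathbb R^r$. The pairs $(\ell_i,z_i)$ are independent copies of $(\ell,z)$, where $z$ is bounded and
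$$\mathbb P(\ell=k)=p_k>0,\qquad \mathbb E[z\mid \ell]=0,\qquad \mathbb E[zz']=I_r .$$
Encode the labels by vectors $v_1,\dots,v_K\in\mathbb R^{K-1}$ with $\sum_k p_kv_k=0$ and $\sum_kp_kv_kv_k'=I_{K-1}$. Equivalently, $1+v_k'v_l=1\{k=l\}/p_k$. The vector $y=(v_\ell',z')'$ has dimension $m=K-1+r$, mean zero and identity covariance.

Given $y_1,\dots,y_n$, the entries $A(i,j)$, $i<j$, are independent Bernoulli variables with means
$$\Omega(i,j)=\theta_i\theta_j\,(1+\beta_n\,y_i'By_j). \tag{2}$$
Here $\theta_i>0$ are non-random degree parameters, $\beta_n>0$ is the signal strength, and $B$ is a nonsingular symmetric matrix with $\|B\|=1$. We assume that (2) always lies in $[0,1]$. The eigenvalues of $B$ are $b_2,\dots,b_{m+1}$, in decreasing order of magnitude, with orthonormal eigenvectors $\eta_2,\dots,\eta_{m+1}$.

- When $r=0$, this is the degree-corrected block model (DCBM) [12], normalized so that the expected degrees do not depend on the labels.
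- When $B$ is block diagonal, the effects of the label and of the trait add up.
- A trait whose mean depends on the label is also covered. Subtracting its conditional mean creates off-diagonal blocks in $B$.
- Weak signals correspond to $\beta_n\to0$.

### 1.2 SCORE+

Let $D=\mathrm{diag}(d_1,\dots,d_n)$ contain the degrees. For a fixed $\delta>0$, let $(\hat\lambda_k,\hat\xi_k)$ be the eigenpairs of
$$L_\delta=(D+\delta d_{\max}I_n)^{-1/2}A\,(D+\delta d_{\max}I_n)^{-1/2},$$
in decreasing order of $|\hat\lambda_k|$. For an integer $M$ and an exponent $\gamma\ge0$, define
$$\hat R(i,k-1)=\Bigl|\frac{\hat\lambda_k}{\hat\lambda_1}\Bigr|^{\gamma}\,\frac{\hat\xi_k(i)}{\hat\xi_1(i)},\qquad 1\le i\le n,\quad 2\le k\le M. \tag{3}$$

**SCORE+** [10] takes $M=K+1$ if (1) holds and $M=K$ otherwise. It sets $\gamma=1$ and applies $k$-means with $K$ clusters to the rows of $\hat R$. We treat $t\in(0,1)$ as a parameter. Throughout, $k$-means returns a global minimizer of its objective.

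### 1.3 Contribution of this paper

We first find the critical value of the gap. It depends only on the shape of the distribution of the trait, and it is the same for every $K$ (Theorems 2.1–2.3). We then prove a sharp inequality for log-concave distributions (Theorem 2.4). It shows that $1-\sqrt3/2\approx 0.134$ is the largest $t$ for which (1) guarantees success over all such traits. The empirical choice $t=0.1$ lies just inside this range. We know of no earlier derivation of a value for $t$.

The analysis also shows that the restriction on the gap comes from the eigenvalue weights. Removing the weights, and screening out noise eigenvectors instead, removes the restriction (Theorem 3.1).

Our results concern signal-to-noise ratios that diverge, however slowly. They do not cover signal eigenvalues at or below the noise level, and we have not fitted (2) to the data in Table 1.

### 1.4 Content and notations

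Section 2 gives the results for SCORE+, Section 3 the refinement, and Section 4 the proofs.

Only $\theta$ and $\beta_n$ depend on $n$. Positive constants $a,c,C$ may depend on all the fixed quantities, and bounds are for large $n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $x_+=\max(x,0)$. The fraction of misclustered nodes, minimized over relabelings, is $\mathrm{Hamm}(\hat\ell,\ell)$.

## 2 SCORE+: critical eigengap, exponential rate and perfect clustering

Following [10], we measure degree heterogeneity by $\alpha(\theta)=(\theta_{\min}/\theta_{\max})\,\|\theta\|/\sqrt{\theta_{\max}\|\theta\|_1}\in(0,1]$. We assume, for a constant $c_0<1$,
$$\theta_{\max}\le1,\qquad \beta_n\le c_0,\qquad \frac{\alpha(\theta)\|\theta\|}{\sqrt{\log n}}\to\infty,\qquad s_n:=\beta_n\,\alpha(\theta)\|\theta\|\to\infty. \tag{4}$$
Up to a constant factor, $s_n$ is the signal-to-noise ratio of [10]. When $\theta_{\max}\asymp\theta_{\min}$, the third condition says that the average degree is much larger than $\log n$.

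In this section we consider the situation that one extra eigenvector can repair:
$$r=1,\qquad B\text{ is positive definite},\qquad e_K\in\mathrm{span}(\eta_K,\eta_{K+1}). \tag{5}$$
Here $e_K$ is the last coordinate vector of $\mathbb R^K$, which is the direction of the trait. So the trait affects only the $K$th and $(K+1)$th eigenvectors, and it may be shared between them in any proportion. For $K=2$, the last condition in (5) is automatic. Put
$$\rho=b_{K+1}/b_K,\qquad g=1-\rho,\qquad \kappa=\rho^{-1}-\rho .$$
The statistic in (1) converges to $g$ (Theorem 4.1).

For a real random variable $X$, the variance explained by its best split into two groups is
$$V(X)=\mathrm{Var}(X)-\min_{x_1,x_2}\mathbb E\min\{(X-x_1)^2,(X-x_2)^2\}.$$
For any $r$, define the *split index* of the trait by
$$Q_*=\max_{\|e\|=1}\sum_{k=1}^Kp_k\,V(e'z\mid \ell=k)\in[0,1],$$
with $Q_*=0$ if $r=0$. For a scalar trait independent of the label, $Q_*$ is the largest Rayleigh quotient that the trait attains over all splits into two groups. We have $Q_*<1$ unless some $e'z$ takes at most two values in each community.

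For $r=1$, we also use
$$R_*=\tfrac12\max_k\sup_{\mathcal A}\bigl\{\mathbb E[z\mid \mathcal A,\ell=k]-\mathbb E[z\mid \mathcal A^c,\ell=k]\bigr\}\le \|z\|_\infty ,$$
where the supremum is over events. A uniform trait independent of the label has $Q_*=3/4$ and $R_*=\sqrt3/2$.

**Theorem 2.1.** *Suppose (4) and (5) hold and $g<t$. Suppose also that either*

*(a) $B$ is block diagonal, that is, $e_K$ is an eigenvector of $B$, and $g<1-\sqrt{Q_*}$; or*

*(b) $\kappa R_*<1-Q_*$.*

*Then SCORE+ satisfies*
$$\mathbb E\bigl[\mathrm{Hamm}(\hat\ell,\ell)\bigr]\le e^{-as_n^2}+o(n^{-3}),\qquad \mathbb P\bigl(\mathrm{Hamm}(\hat\ell,\ell)\neq0\bigr)\le ne^{-as_n^2}+o(n^{-3}). \tag{6}$$

In particular, clustering is perfect with probability $1-o(n^{-3})$ once $s_n\ge C\sqrt{\log n}$. For a uniform trait independent of the label, condition (b) is exactly $g<1-\sqrt3/2$, so $B$ need not be block diagonal.

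For a general trait and a general $B$, the same gap guarantees partial recovery. For $S\in\{1,\dots,K\}$ jointly distributed with $\ell$, we use the $\chi^2$ discrepancy between partitions [5, 15]:
$$\mathcal D(S)=K-\sum_{k,l}\frac{\mathbb P(\ell=k,S=l)^2}{\mathbb P(\ell=k)\,\mathbb P(S=l)},$$
where empty clusters are omitted. It equals $0$ exactly when $S$ is a relabeling of $\ell$, and $K-1$ exactly when $S$ is independent of $\ell$. It is at least $1$ whenever $S$ has the same distribution in two communities. Let $\hat{\mathcal D}$ be its value for the empirical distribution of the pairs $(\ell_i,\hat\ell_i)$.

**Theorem 2.2.** *Suppose (4) and (5) hold, $g<t$ and $Q_*<1$. Then SCORE+ satisfies*
$$\hat{\mathcal D}\le \frac{Q_*\,\kappa^2}{(1-Q_*)^2}+o_P(1).$$
*The first term is less than $1$ if and only if $g<1-\sqrt{Q_*}$.*

The next theorem shows that the critical gap cannot be enlarged, for any trait distribution and any $K$.

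**Theorem 2.3.** *Suppose (4) holds, $r=1$, and $z$ is independent of $\ell$. Let $B=I_K-g\,ee'$, where $0<g<1$ and $e$ is the unit vector along $((v_1-v_2)',0)'$. This $B$ is block diagonal and satisfies (5). If $g>\min\{t,\,1-\sqrt{Q_*}\}$, then SCORE+ satisfies*
$$\hat{\mathcal D}\ge1-C\,(1-p_1-p_2)-o_P(1),$$
*where $C$ depends only on $g$ and $Q_*$.*

For $K=2$, Theorems 2.1 and 2.3 give an all-or-nothing transition. Below $\min\{t,1-\sqrt{Q_*}\}$, the error is exponentially small. Above it, the estimated labels are asymptotically independent of the true ones, however large $s_n$ is.

A practitioner does not know $Q_*$. The next theorem shows that it varies little over a large class of traits.

**Theorem 2.4.** *Every real random variable $X$ with a log-concave density satisfies*
$$\tfrac12\mathrm{Var}(X)\le V(X)\le\tfrac34\mathrm{Var}(X).$$
*Equality holds on the left for the Laplace distribution and on the right for the uniform distribution.*

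The upper bound is equivalent to $\mathrm{Var}|X-x|\ge\mathrm{Var}(X)/4$ for every $x$. The constant $1/4$ is the reference value in the folding test of unimodality [17], but we know of no earlier proof of the inequality. Unimodality alone does not suffice. If $X$ is uniform on $[0,1]$ with probability $\epsilon$ and is zero otherwise, a cut at $1/3$ explains a fraction of the variance that tends to $8/9$ as $\epsilon\to0$.

**Corollary 2.1.** *Suppose (4) and (5) hold, and the trait is log-concave within each community. Then*
$$1-\sqrt3/2\ \le\ 1-\sqrt{Q_*}\ \le\ 1-1/\sqrt2 .$$

*(i) If $g<t\le1-\sqrt3/2$, then $\hat{\mathcal D}\le12\kappa^2+o_P(1)$, where $12\kappa^2<1$. If $B$ is also block diagonal, then (6) holds.*

*(ii) For every $t>1-\sqrt3/2$, there is such a model with $K=2$ in which SCORE+ takes the extra eigenvector and $\hat{\mathcal D}\to1$ in probability.*

*(iii) For every $t<1-1/\sqrt2$, there is such a model with $K=2$ in which SCORE+ declines the extra eigenvector and $\hat{\mathcal D}\to1$ in probability, although taking it would give (6).*

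| Trait | $Q_*$ | Critical gap |
|---|---|---|
| Two values | $1$ | $0$ |
| Four equally spaced, equally likely values | $4/5$ | $0.106$ |
| Uniform | $3/4$ | $0.134$ |
| Gaussian | $2/\pi$ | $0.202$ |
| Laplace | $1/2$ | $0.293$ |

*Table 2: Critical gaps. The last two rows are limits of truncated distributions.*

The theory in [10] concerns the orthodox SCORE under the DCBM, and it requires $s_n\ge C\sqrt{\log n}$. Later entry-wise theory for the regularized Laplacian [13] and sharp exponents for spectral clustering [18] also concern models whose rank is at most $K$. When $\theta_{\max}\asymp\theta_{\min}$, the exponent in (6) has the order of the minimax exponent without a trait [8].

The observation that latent geometry pushes community eigenvectors down the spectrum is due to Avrachenkov, Bobu and Dreveton [3]. The closest result to ours is by Avrachenkov, Sibemberg and Van Werde [4]. They prove that a density-based spectral method has $o(1)$ error when the block matrix is fixed. Their kernels may have infinite rank, so neither model contains the other. Our results add exponential rates, perfect clustering, vanishing signals, and traits that depend on the label.

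That $k$-means can cut across elongated clusters is well known. For two parallel segments, Ling and Strohmer [14, Section 4.2] compute a range of failure, which corresponds to Theorem 2.3 for a uniform trait. Theorems 2.1 and 2.2 supply the converse, for all traits and all $K$.

## 3 Flat SCORE+, a refinement especially for strong traits

### 3.1 Flat SCORE+

**Flat SCORE+.** Input: $A$, $K$ and $\delta$. Output: labels for all nodes.

- *(PCA with screening).* Let $M$ be the number of eigenvalues of $L_\delta$ with $|\hat\lambda_k|>3/\sqrt{\delta d_{\max}}$.
- *(Normalization without weights).* Form $\hat R$ as in (3), with $\gamma=0$.
- *(Clustering).* Apply $k$-means with $K$ clusters to the rows of $\hat R$.

**Theorem 3.1.** *Suppose (4) holds and $Q_*<1$. For every $r\ge0$ and every nonsingular $B$, flat SCORE+ satisfies (6).*

The procedure does not need to know $r$. The traits may be stronger than the communities by any fixed factor, and $B$ may have eigenvalues of both signs. Multiplicative effects such as $\theta_i\theta_j(1+v_{\ell_i}'B_0v_{\ell_j})(1+z_i'B_1z_j)$, with $z$ independent of $\ell$, are covered by taking $(z,v_\ell\otimes z)$ as the trait.

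The condition $Q_*<1$ cannot be dropped for any method. Take $K=2$, $p_1=p_2$, $B=I_2$, and let $z$ be an independent random sign. Exchanging the label and the trait leaves the law of $A$ unchanged.

### 3.2 Rationale underlying the two changes

Lemma 4.2 below says that a clustering which loses an amount $\mathcal D$ of between-cluster variance in the community coordinates gains at most $Q_*\mathcal D$ in the trait coordinates. With equal weights, such a trade never pays.

With weights $|\hat\lambda_k|^\gamma$ and $B=\mathrm{diag}(B_0,B_1)$, the trade does not pay as long as
$$\sigma_{\min}(B_0)^{2\gamma}>Q_*\,\|B_1\|^{2\gamma}, \tag{7}$$
where $\sigma_{\min}$ is the smallest singular value. Section 4.3 proves (6) under (7) when $M=K+r$. For example, the square-root weights discussed in [10] tolerate gaps up to $1-Q_*$, which is at least $1/4$ for log-concave traits.

The weights were introduced in [10] to damp noisy eigenvectors. Once they are removed, those eigenvectors have to be discarded, and the screening step does this.

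Setting $\gamma=0$ amounts to whitening before $k$-means. Davis, Díaz and Wang [7] analyze that idea for mixtures with a common covariance that satisfy a transportation-cost inequality. Here the law of the trait may differ between communities and may be discrete.

## 4 Proofs

### 4.1 Analysis of empirical eigenvectors

Fix $\gamma\ge0$. Fix $M$ such that either $M=m+1$, or $2\le M\le m$ and $|b_M|>|b_{M+1}|$. Put
$$\Sigma=\sum_{k=2}^M|b_k|^{2\gamma}\eta_k\eta_k',\qquad Y=\Sigma^{1/2}y,\qquad Y_i=\Sigma^{1/2}y_i .$$

**Theorem 4.1.** *Suppose (4) holds. For every $\epsilon>0$, there are $a>0$ and an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=o(n^{-3})$ such that the following hold.*

*(i) On $\mathcal G$, exactly $m+1$ eigenvalues of $L_\delta$ exceed $3/\sqrt{\delta d_{\max}}$ in magnitude. Up to the ordering of ties, $\hat\lambda_k/\hat\lambda_1=\beta_n(b_k+o(1))$ for $2\le k\le m+1$.*

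*(ii) On $\mathcal G$, the empirical law of $y_1,\dots,y_n$ is within $o(1)$ of the law of $y$ in 2-Wasserstein distance.*

*(iii) Pad the rows of $\hat R$ with zeros to length $m$. After a common rescaling and a common orthogonal transformation, they become vectors $\hat Y_i$ with*
$$\mathbb E[1_{\mathcal G}\,\mathrm{Err}]\le e^{-as_n^2},\qquad\text{where}\quad \mathrm{Err}=\frac1n\sum_{i=1}^n\bigl(\|\hat Y_i-Y_i\|-\epsilon\bigr)_+^2 .$$

Write $W=A-\Omega$ and $\Delta=\theta_{\max}\|\theta\|_1$. By (4), $\Delta\ge\|\theta\|^2\gg\log n$.

The proof rests on the following lemma. It uses the leave-one-out method [1, 2], together with a clipping step. The eigenvalue and the ridge are both random, and we handle them by analyticity.

**Lemma 4.1.** *Condition on $y_1,\dots,y_n$, and fix constants $C_0,C_1,\epsilon>0$. Let $0<\lambda\le\Delta$ be such that $s:=(\theta_{\min}/\theta_{\max})\lambda/\sqrt\Delta\to\infty$. Let $u$ be a non-random vector with $\|u\|_\infty\le C_1\theta_{\max}$. For complex $(\zeta,\tau)$, define*
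$$J=\frac{\zeta\Delta}{\lambda}(D+\tau I_n)^{-1},\qquad f=(I_n-WJ)^{-1}u-u .$$
*For $j=1,2$, let $\mathbb D_j=\{|\zeta|\le jC_1,\ |\tau-\delta\Delta|\le j\delta\Delta/4\}$. Let $\mathcal E=\{\|W\|\le C_0\sqrt\Delta\}$. Then, for some $a>0$,*
$$\mathbb E\Bigl[1_{\mathcal E}\sum_{i=1}^n\sup_{\mathbb D_1}\bigl(|f_i|/\theta_{\min}-\epsilon\bigr)_+^2\Bigr]\le ne^{-as^2}.$$

*Proof.* Note that $s\le\lambda/\sqrt\Delta\le\sqrt\Delta$. On $\mathbb D_2$, we have $|d_j+\tau|\ge\delta\Delta/2$, so $\|J\|\le C/\lambda$. Hence $\|W\|\|J\|\le C/s\le1/2$ on $\mathcal E$, and each $f_i$ is holomorphic in a neighborhood of $\mathbb D_2$.

The function $w\mapsto(|w|/\theta_{\min}-\epsilon)_+^2$ is convex, and the Poisson kernel of a disc is at most $3$ within half its radius. By the Poisson formula in each variable and Jensen's inequality, the supremum over $\mathbb D_1$ is at most $9$ times the average over the boundary torus of $\mathbb D_2$. So it suffices to prove the bound for a fixed $(\zeta,\tau)\in\mathbb D_2$, with uniform constants.

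Let $\Pi$ project each coordinate onto the complex disc of radius $\epsilon\theta_{\min}$. On $\mathcal E$, the map $x\mapsto J(u+\Pi(Wx))$ is a contraction. Its fixed point $x$ satisfies
$$\|x\|_\infty\le C\omega,\qquad\text{where}\quad \omega=\frac{\theta_{\max}}{\lambda}=\frac{\theta_{\min}}{s\sqrt\Delta}\le\frac{\theta_{\min}}{s^2}.$$
Put $\tilde f=Wx$. Since $f=WJ(u+f)$, we have $f-\Pi(\tilde f)=WJ(f-\Pi(\tilde f))+\tilde f-\Pi(\tilde f)$. Thus $\|f-\Pi(\tilde f)\|\le2\|\tilde f-\Pi(\tilde f)\|$, and
$$\sum_i(|f_i|-\epsilon\theta_{\min})_+^2\le4\sum_i(|\tilde f_i|-\epsilon\theta_{\min})_+^2 . \tag{8}$$

Fix $i$. Let $w_i$ be the $i$th column of $W$ without its diagonal entry. Define $W^{(i)}$, $J^{(i)}$ and the fixed point $x^{(i)}$ from the network with node $i$ deleted. Set $x^{(i)}=0$ if $\|W^{(i)}\|>C_0\sqrt\Delta$. Then $x^{(i)}$ is independent of $w_i$, and $\|x^{(i)}\|_\infty\le C\omega$.

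The diagonal entries of $J$ and $J^{(i)}$ differ only at neighbors of $i$, each by at most $C/(\lambda\Delta)$. On $\mathcal E$, the number of neighbors is $d_i\le2\|W\|^2+2\sum_j\Omega(i,j)^2\le C\Delta$. Let $x_{-i}$ be $x$ without its $i$th entry. Subtracting the two fixed-point equations gives
$$\|x_{-i}-x^{(i)}\|\le \frac{C\omega}{\sqrt\Delta}+\frac C\lambda\|w_i\|\,|x_i|+\frac12\|x_{-i}-x^{(i)}\| .$$
So $\|x_{-i}-x^{(i)}\|\le C\omega/s$, and on $\mathcal E$,
$$|\tilde f_i-w_i'x^{(i)}|\le|W(i,i)x_i|+C\sqrt\Delta\,\omega/s\le C\theta_{\min}/s^2\le\epsilon\theta_{\min}/2 .$$

Given $x^{(i)}$, the sum $w_i'x^{(i)}$ has independent centered terms bounded by $C\theta_{\min}/s^2$. Its variance is at most $C\Delta\omega^2=C\theta_{\min}^2/s^2$. Bernstein's inequality for the real and imaginary parts gives
$$\mathbb P\bigl(|w_i'x^{(i)}|>q\,\theta_{\min}\bigr)\le4\exp\bigl(-cs^2q^2/(1+q)\bigr),\qquad q>0.$$
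Integrating this tail over $q\ge\epsilon/2$ and using (8) proves the lemma. ∎

*Proof of Theorem 4.1.* Let $h_i=\|\theta\|_1(\theta_i+\delta\theta_{\max})\asymp\Delta$ and $\nu=\sum_i\theta_i^2/h_i\asymp\|\theta\|^2/\Delta$.

**The good event.** Each of the weight vectors $(1/n)$, $(\theta_i/\|\theta\|_1)$ and $(\theta_i^2/(\nu h_i))$ sums to one and has largest entry $o(1/\log n)$. By Hoeffding's inequality, with probability $1-o(n^{-3})$, the weighted means of $y_i$ and $y_iy_i'$ are $o(1)$ and $I_m+o(1)$ for all three. Applying the same inequality to the cells of a fine partition of the support gives (ii).

It follows that $\sum_j\Omega(i,j)=(1+o(1))\theta_i\|\theta\|_1$. By Bernstein's inequality, every degree is within $C\sqrt{\Delta\log n}=o(\Delta)$ of this value, with probability $1-o(n^{-3})$. Hence $d_{\max}=(1+o(1))\Delta$, and $\hat H=D+\delta d_{\max}I_n$ has diagonal entries $(1+o(1))h_i$.

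We use the following bound [6, Corollary 3.12 and Remark 3.13]. Let a symmetric $n\times n$ matrix $X$ have independent centered entries on and above the diagonal, bounded by $\sigma_*$, with row sums of variances at most $\sigma^2$. Then
$$\mathbb P(\|X\|\ge2.85\,\sigma+x)\le n\exp(-cx^2/\sigma_*^2).$$
Apply it, given the $y_i$, to the off-diagonal entries $W(i,j)/\sqrt{h_ih_j}$. Here $\sigma^2=(1+o(1))/(\delta\Delta)$ and $\sigma_*=1/(\delta\Delta)$. The diagonal contributes $O(1/\Delta)$. So, with probability $1-o(n^{-3})$,
$$\|\hat H^{-1/2}W\hat H^{-1/2}\|\le2.9/\sqrt{\delta\Delta},\qquad \|W\|\le C_0\sqrt\Delta. \tag{9}$$
We include all these events in $\mathcal G$.

**Eigenvalues.** Let $U$ have rows $\theta_i(1,y_i')$. Put $F=(\nu\hat H)^{-1/2}U$ and $\bar B=\mathrm{diag}(1,\beta_nB)$. Then $F'F=I_{m+1}+o(1)$, and
$$L_\delta/\nu=F\bar BF'+Z,\qquad Z=\nu^{-1}\hat H^{-1/2}W\hat H^{-1/2},\qquad \|Z\|\le C\beta_n/s_n .$$
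By Ostrowski's theorem, the nonzero eigenvalues of $F\bar BF'$ are those of $\bar B$ multiplied by $1+o(1)$. Put $\mu_k=\hat\lambda_k/\nu$. Weyl's inequality gives $\mu_1=1+o(1)$ and $\mu_k=\beta_n(b_k+o(1))$ for $2\le k\le m+1$. In particular, $|\hat\lambda_{m+1}|\ge cs_n/\sqrt\Delta$. The remaining eigenvalues of $L_\delta$ are bounded by (9). This proves (i).

**Eigenvectors in norm.** For $k\le m+1$, let $c_k=\bar BF'\hat\xi_k/\mu_k$. The eigenvalue equation reads
$$\hat\xi_k=Fc_k+Z\hat\xi_k/\mu_k, \tag{10}$$
and the last term has norm $o(1)$. So the $c_k$ are orthonormal up to $o(1)$, and $F'\hat\xi_k=c_k+o(1)$.

Let $\tilde\eta_k$ consist of the last $m$ coordinates of $c_k$. The definition of $c_k$ gives $\mu_k\tilde\eta_k=\beta_nB(\tilde\eta_k+o(1))$. For $k=1$, this forces $\tilde\eta_1=o(1)$, because $\beta_n\le c_0<1$. After a choice of sign, $c_1=(1,0,\dots,0)'+o(1)$.

For $k\ge2$, the first coordinate of $c_k$ is therefore $o(1)$, and $B\tilde\eta_k=(\mu_k/\beta_n)\tilde\eta_k+o(1)$. Thus $[\tilde\eta_2,\dots,\tilde\eta_{m+1}]$ is within $o(1)$ of an orthogonal matrix $O$. Let $\Phi$ be the $m\times m$ diagonal matrix with entries $|\mu_k/\beta_n|^\gamma$ for $2\le k\le M$, followed by zeros. Expanding each $\tilde\eta_k$ in the eigenbasis of $B$ gives $O\Phi O'=\Sigma^{1/2}+o(1)$.

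Let $\hat r_i=(\hat\xi_k(i)/\hat\xi_1(i))_{2\le k\le m+1}$ and $\hat Y_i=O\Phi\hat r_i$. These vectors have the form required in (iii), and
$$\|\hat Y_i-Y_i\|\le C\|\hat r_i-O'y_i\|+o(1).$$

**Entries.** Put $\psi_k=(\nu\hat H)^{1/2}\hat\xi_k$, so that $\hat\xi_k(i)/\hat\xi_1(i)=\psi_k(i)/\psi_1(i)$. Equation (10) becomes
$$\psi_k=\bigl(I_n-W(\hat\lambda_k\hat H)^{-1}\bigr)^{-1}Uc_k .$$
So $\psi_k-Uc_k$ is a combination, with bounded coefficients, of the vectors $f=f^u$ of Lemma 4.1, where $u$ runs over the columns of $U$. We take $\lambda=\|\theta\|^2$ for $k=1$, and $\lambda=\beta_n\|\theta\|^2$ for $k\ge2$. In both cases, $(\zeta,\tau)=(\lambda/(\Delta\hat\lambda_k),\,\delta d_{\max})$ lies in $\mathbb D_1$ if $C_1$ is large.

Apply the lemma with a small tolerance $\epsilon'$. For $k=1$, we have $s=\alpha(\theta)\|\theta\|\gg\sqrt{\log n}$. By Markov's inequality, after removing from $\mathcal G$ an event of probability $o(n^{-3})$, we get $|\psi_1(i)/\theta_i-1|\le C\epsilon'$ for all $i$.

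For $k\ge2$, we have $s=s_n$ and $(Uc_k)_i/\theta_i=\tilde\eta_k'y_i+o(1)$. Therefore
$$\|\hat Y_i-Y_i\|\le C\epsilon'+C\sum_u\sup_{\mathbb D_1}\bigl(|f^u_i|/\theta_{\min}-\epsilon'\bigr)_+ .$$
Choosing $C\epsilon'\le\epsilon$ and applying the lemma proves (iii). ∎

### 4.2 Analysis of $k$-means

A *clustering* is any random variable $S\in\{1,\dots,K\}$ jointly distributed with $y$. Its between-cluster covariance is $T(S)=\mathrm{Cov}(\mathbb E[y\mid S])$, with diagonal blocks $T_{vv}$ and $T_{zz}$. We have $0\preceq T(S)\preceq I_m$ and $T(\ell)=\mathrm{diag}(I_{K-1},0)$.

The $k$-means cost of $S$ is $\mathbb E\|Y-\mathbb E[Y\mid S]\|^2=\mathrm{tr}\,\Sigma-\mathrm{tr}(\Sigma T(S))$. So its gain over the true labels is
$$G(S)=\mathrm{tr}\bigl(\Sigma\,[T(S)-T(\ell)]\bigr).$$
Write $Q(S)=\mathrm{tr}\,T_{zz}$. For $r=1$, this is the Rayleigh quotient of the trait with respect to $S$.

**Lemma 4.2.** *Every clustering satisfies*
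$$\mathrm{tr}(I_{K-1}-T_{vv})=\mathcal D(S),\qquad Q(S)\le Q_*\,\mathcal D(S).$$
*If $r=1$, then also $\sqrt{Q(S)}\le R_*\mathcal D(S)$.*

The usual spectral relaxation, $\mathrm{tr}\,T(S)\le K-1$, gives only $Q(S)\le \mathcal D(S)$. The factor $Q_*$ is what allows the trait to carry the larger weight.

*Proof.* Let $a_{kl}=\mathbb P(S=l\mid\ell=k)$, $q_l=\mathbb P(S=l)$ and $N_l=\sum_kp_ka_{kl}(1-a_{kl})$. All sums over $l$ are over nonempty clusters. There are at most $K$ of these, so
$$\sum_l\frac{N_l}{q_l}\le K-\sum_{k,l}\frac{p_ka_{kl}^2}{q_l}=\mathcal D(S). \tag{11}$$
From $v_k'v_j=1\{k=j\}/p_k-1$, we get $\|\mathbb E[v_\ell1\{S=l\}]\|^2=\sum_kp_ka_{kl}^2-q_l^2$. Dividing by $q_l$ and summing gives the first claim.

For any real $X$ and any event $\mathcal A$, the within-group variance of the split $(\mathcal A,\mathcal A^c)$ is at least $\mathrm{Var}(X)-V(X)$. Hence $\mathrm{Cov}(X,1_{\mathcal A})^2\le V(X)\,\mathbb P(\mathcal A)\,\mathbb P(\mathcal A^c)$. Apply this within each community, where $z$ has mean zero. For a unit vector $e$, the Cauchy–Schwarz inequality gives
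$$\mathbb E[e'z\,1\{S=l\}]\le\sum_kp_k\sqrt{V(e'z\mid\ell=k)\,a_{kl}(1-a_{kl})}\le\sqrt{Q_*N_l}.$$
So $Q(S)=\sum_l\|\mathbb E[z1\{S=l\}]\|^2/q_l\le Q_*\mathcal D(S)$, by (11).

For $r=1$, the definition of $R_*$ gives $|\mathbb E[z1\{S=l\}]|\le2R_*N_l$. Write $N_l=\sum_{j\ne l}w_{lj}$, where $w_{lj}=\sum_kp_ka_{kl}a_{kj}$. By the triangle inequality and $q_l^{-1}+q_j^{-1}\ge4$,
$$\Bigl(\sum_l\frac{N_l^2}{q_l}\Bigr)^{1/2}\le\sum_{l<j}w_{lj}\sqrt{q_l^{-1}+q_j^{-1}}\le\frac12\sum_{l<j}w_{lj}\,(q_l^{-1}+q_j^{-1})=\frac12\sum_l\frac{N_l}{q_l}.$$
Together with (11), this gives the last claim. ∎

The next lemma passes from the population to the sample. Part (i) is a version of the consistency of $k$-means [16].

**Lemma 4.3.** *Suppose (4) holds, and let $\hat\ell$ be obtained by applying $k$-means to the rows of (3).*

*(i) For every $\epsilon\in(0,1)$, with probability tending to one, there is a clustering $S$ with $G(S)\ge\sup G-C\epsilon$ and $\mathcal D(S)=\hat{\mathcal D}+o(1)$. The constant $C$ does not depend on $\epsilon$.*

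*(ii) If there is $\epsilon_0>0$ such that $G(S)\le-\epsilon_0\mathcal D(S)$ for all clusterings $S$, then (6) holds.*

*Proof.* Fix the data in the event $\mathcal G\cap\{\mathrm{Err}\le\epsilon^2\}$, whose probability tends to one. By Theorem 4.1(ii), we can couple $y$ with a uniform index $I\in\{1,\dots,n\}$ so that $\mathbb E\|y-y_I\|^2=o(1)$. Then $\mathbb P(\ell\ne\ell_I)=o(1)$ and $\mathbb E\|Y-\hat Y_I\|^2\le9\epsilon^2$. Put $S=\hat\ell_I$.

The square root of the cost of a fixed clustering is a 1-Lipschitz function, in $L^2$, of the vector being clustered. So is the square root of the minimal cost, since that cost equals $\min_{x_1,\dots,x_K}\mathbb E\min_l\|Y-x_l\|^2$. As $S$ is optimal for $\hat Y_I$, it is within $C\epsilon$ of optimal for $Y$. Also, $\mathcal D$ is a uniformly continuous function of the joint distribution of $(\ell,S)$ when the label probabilities are bounded below. This proves (i).

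For (ii), let $\bar Y_k=\mathbb E[Y\mid\ell=k]$. Take $l\ne k$ and an event $\mathcal A\subset\{\ell=k\}$. Let $S'$ agree with $\ell$, except that on $\mathcal A$ it equals $l$ with probability $1/2$. By (11), $\mathcal D(S')\ge\sum_jN_j\ge\mathbb P(\mathcal A)/2$. The cost of $S'$ is at most its cost with the centers $\bar Y_1,\dots,\bar Y_K$. Hence
$$\tfrac12\,\mathbb E\bigl[1_{\mathcal A}\bigl(\|Y-\bar Y_l\|^2-\|Y-\bar Y_k\|^2\bigr)\bigr]\ge-G(S')\ge\tfrac12\,\epsilon_0\,\mathbb P(\mathcal A).$$
Since $\mathcal A$ is arbitrary and $Y$ is bounded, there is $\epsilon_1>0$ such that, almost surely,
$$\|Y_i-\bar Y_l\|\ge\|Y_i-\bar Y_{\ell_i}\|+5\epsilon_1\qquad\text{for all }i\text{ and all }l\ne\ell_i. \tag{12}$$

The clustering $S=\hat\ell_I$ has $\mathcal D(S)\le C\epsilon/\epsilon_0$, because $\sup G\ge0$. Now $\mathcal D$ vanishes only at relabelings of $\ell$. By compactness, after relabeling, $\mathbb P(S\ne\ell)$ is as small as we wish if $\epsilon$ is small. So we can fix $\epsilon\le\epsilon_1/2$ such that each $k$-means center $\mathbb E[\hat Y_I\mid S=l]$ is within $\epsilon_1$ of $\bar Y_l$.

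Every row is assigned to a nearest center. By (12), a misclustered node must have $\|\hat Y_i-Y_i\|>\epsilon_1\ge2\epsilon$. Thus $\mathrm{Hamm}(\hat\ell,\ell)\le\mathrm{Err}/\epsilon^2$. This bound is trivial when $\mathrm{Err}>\epsilon^2$, so it holds on all of $\mathcal G$. Theorem 4.1(iii) and Markov's inequality now give (6). ∎

### 4.3 Proofs of Theorems 2.1, 2.2 and 3.1

By Theorem 4.1(i), on $\mathcal G$, flat SCORE+ uses $M=m+1$. So does SCORE+ when (5) holds and $g<t$.

**Theorem 3.1 and Theorem 2.1(a).** Suppose $\Sigma=\mathrm{diag}(\Sigma_0,\Sigma_1)$. Since $I_{K-1}-T_{vv}\succeq0$, Lemma 4.2 gives
$$G(S)=-\mathrm{tr}\bigl(\Sigma_0(I_{K-1}-T_{vv})\bigr)+\mathrm{tr}(\Sigma_1T_{zz})\le-\bigl(\sigma_{\min}(\Sigma_0)-Q_*\|\Sigma_1\|\bigr)\,\mathcal D(S). \tag{13}$$
By Lemma 4.3(ii), (6) holds whenever $\sigma_{\min}(\Sigma_0)>Q_*\|\Sigma_1\|$. This covers condition (7).

For flat SCORE+, we have $\Sigma=I_m$ whatever $B$ is, and Theorem 3.1 follows. In Theorem 2.1(a), we have $\sigma_{\min}(\Sigma_0)\ge b_{K+1}^2$ and $\|\Sigma_1\|\le b_K^2$. The assumption $g<1-\sqrt{Q_*}$ says that $b_{K+1}^2>Q_*b_K^2$, as required.

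**A bound for general $B$.** Assume (5), so that $\Sigma=B^2$. Let $\mathcal P=\mathrm{span}(\eta_K,\eta_{K+1})$, and let $(e,e_K)$ be an orthonormal basis of $\mathcal P$. Both $e$ and $\mathcal P^\perp$ lie in the community coordinates. The matrix $\Sigma/b_K^2$ leaves $\mathcal P$ and $\mathcal P^\perp$ invariant. Its eigenvalues are $1$ and $\rho^2$ on $\mathcal P$, and are at least $1$ on $\mathcal P^\perp$.

Write $\mathcal D=\mathcal D(S)$, $Q=Q(S)$ and $d=1-e'T(S)e\in[0,\mathcal D]$. The compression of $T(S)-T(\ell)$ to $\mathcal P^\perp$ is negative semidefinite, with trace $d-\mathcal D$. Its compression to $\mathcal P$ is
$$\begin{pmatrix}-d&x\\x&Q\end{pmatrix},\qquad\text{where } x^2\le(1-d)Q\ \text{ because } T(S)\succeq0 .$$
The two eigenvalues of this matrix have sum $Q-d$. Their difference is $\sqrt{(Q+d)^2+4x^2}\le\sqrt{(d-Q)^2+4Q}$. By von Neumann's trace inequality,
$$\frac{G(S)}{b_K^2}\le d-\mathcal D-\frac{1+\rho^2}2(d-Q)+\frac{1-\rho^2}2\sqrt{(d-Q)^2+4Q}.$$
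The right side is nondecreasing in $d$, so we may replace $d$ by $\mathcal D$:
$$\frac{G(S)}{b_K^2}\le-\frac{1+\rho^2}2(\mathcal D-Q)+\frac{1-\rho^2}2\sqrt{(\mathcal D-Q)^2+4Q}. \tag{14}$$

**Theorem 2.1(b).** By Lemma 4.2, $\mathcal D-Q\ge(1-Q_*)\mathcal D$, and so $\sqrt Q\le R_*(\mathcal D-Q)/(1-Q_*)$. The right side of (14) is therefore at most
$$-(\mathcal D-Q)\Bigl[\frac{1+\rho^2}2-\frac{1-\rho^2}2\sqrt{1+\frac{4R_*^2}{(1-Q_*)^2}}\,\Bigr].$$
The bracket is positive exactly when $\kappa R_*<1-Q_*$. In that case, Lemma 4.3(ii) applies.

**Theorem 2.2.** The right side of (14) is nondecreasing in $Q$, so we may replace $Q$ by $Q_*\mathcal D$. The result is a continuous function of $\mathcal D\in[0,K-1]$. It is nonnegative exactly when
$$\rho^2(1-Q_*)^2\mathcal D^2\le(1-\rho^2)^2Q_*\mathcal D,\qquad\text{that is,}\qquad \mathcal D\le\frac{Q_*\kappa^2}{(1-Q_*)^2}.$$
Since $\sup G\ge0$, the bound follows from Lemma 4.3(i) by letting $\epsilon\to0$. The bound is less than $1$ if and only if $\rho^{-1}-\rho<Q_*^{-1/2}-Q_*^{1/2}$, which means $\rho>\sqrt{Q_*}$. ∎

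### 4.4 Proof of Theorem 2.3

Here $\Sigma=I_K-(1-w)ee'$, where $w=\rho^2$ if $M=K+1$ and $w=0$ if $M=K$. If $g>t$, then $M=K$ on $\mathcal G$. If $g>1-\sqrt{Q_*}$, then both values of $w$ are less than $Q_*$. So it suffices to treat a fixed $M$ with $w<Q_*$.

By (13), $G(S)\le(Q_*-w)\mathcal D(S)$ for all $S$. Let $S_0$ keep communities $3,\dots,K$, and split the union of communities $1$ and $2$ at the optimal threshold for $z$. By independence, $Q(S_0)=(p_1+p_2)Q_*$. Also,
$$I_{K-1}-T_{vv}=\frac{p_1p_2}{p_1+p_2}(v_1-v_2)(v_1-v_2)' .$$
This is the projection onto $v_1-v_2$, because $\|v_1-v_2\|^2=1/p_1+1/p_2$. Hence $G(S_0)=(p_1+p_2)Q_*-w$. Lemma 4.3(i) now gives
$$\hat{\mathcal D}\ge\frac{(p_1+p_2)Q_*-w}{Q_*-w}-o_P(1)=1-\frac{Q_*}{Q_*-w}(1-p_1-p_2)-o_P(1).$$
This proves the theorem. ∎

### 4.5 Proof of Theorem 2.4

The upper bound is obtained by applying the following lemma on each side of the optimal cut. The correction terms $k/3$ from the two sides cancel.

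**Lemma 4.4.** *Let $X\ge0$ have mean $1$ and a density $f$ such that $e^{kx}f(x)$ is nonincreasing on $(0,\infty)$. Then $k\le1$. If also $k\ge-1$, then*
$$\sqrt{3\,\mathrm{Var}(X)}\ge1+k/3 .$$

*Proof.* If $k>0$, then $X$ is smaller in likelihood-ratio order than an exponential variable of rate $k$. Comparing means gives $k\le1$.

Let $\mathcal L(u)=\coth u-1/u$, with $\mathcal L(0)=0$. The density proportional to $e^{ux}$ on $[-1,1]$ has mean $\mathcal L(u)$ and variance $\mathcal L'(u)$. Its image under $x\mapsto(1-x)/(1-\mathcal L(u))$ is a density $f_u$ on an interval $[0,x_2]$. This density has mean $1$ and variance $\mathcal L'(u)/(1-\mathcal L(u))^2$. It is proportional to $e^{-k(u)x}$, where $k(u)=u(1-\mathcal L(u))$.

Suppose $k(u)\le k$. Then $f/f_u$ is nonincreasing on $(0,x_2)$, and $f\ge f_u=0$ beyond $x_2$. So there is $x_1\in[0,x_2]$ such that $(x-x_1)(x-x_2)(f(x)-f_u(x))\ge0$ for all $x>0$. The two densities have the same mean, so integrating gives
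$$\mathrm{Var}(X)\ge\mathcal L'(u)/(1-\mathcal L(u))^2. \tag{15}$$

If $k\ge k(6/5)$, take $u=6/5$. Since $0.36<\mathcal L(6/5)<1$ and $\mathcal L'(6/5)>0.25$, we get $3\,\mathrm{Var}(X)>16/9\ge(1+k/3)^2$.

Otherwise, since $k(-1)<-1$, we have $k=k(u)$ for some $|u|\le6/5$. By (15), it remains to prove $\sqrt{3\mathcal L'}\ge(1-\mathcal L)(1+k(u)/3)$, that is,
$$\sqrt{3\mathcal L'}\ \ge\ 1+\Bigl(\frac u3-\mathcal L\Bigr)-\frac u3\,\mathcal L\,(2-\mathcal L). \tag{16}$$
The partial fraction expansion of $\coth$ gives
$$\mathcal L'(u)=\sum_{j\ge1}\frac2{\pi^2j^2}\cdot\frac{1-w_j}{(1+w_j)^2},\qquad w_j=\frac{u^2}{\pi^2j^2}.$$
For $w\ge0$, we have $1-3w\le(1-w)/(1+w)^2\le1$. Therefore $1/3-u^2/15\le\mathcal L'\le1/3$. Integrating, we obtain for $|u|\le6/5$,
$$|u/3-\mathcal L|\le|u|^3/45\le0.027u^2,\qquad u\mathcal L\ge0.3u^2,\qquad \mathcal L\le0.4 .$$
So the right side of (16) is at most $1+0.027u^2-0.16u^2\le1-u^2/9$. The left side is at least $\sqrt{1-u^2/5}$, which is at least $1-u^2/9$ because $u^2\le9/5$. ∎

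**Upper bound.** The two optimal centers in the definition of $V(X)$ are the conditional means of $X$ on the two sides of their midpoint. After an affine change, they are $\pm1$. With $p=\mathbb P(X>0)\in(0,1)$, we then have $V(X)=4p(1-p)$.

Let $f$ be the density of $X$, and let $-k$ be a supergradient of $\log f$ at $0$. The law of $X$ given $X>0$ satisfies the hypothesis of Lemma 4.4 with parameter $k$. The law of $-X$ given $X<0$ satisfies it with parameter $-k$. So $|k|\le1$, and the two conditional standard deviations satisfy $\sigma_++\sigma_-\ge2/\sqrt3$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}(X)-V(X)=p\sigma_+^2+(1-p)\sigma_-^2\ge p(1-p)(\sigma_++\sigma_-)^2\ge V(X)/3 .$$

**Lower bound.** Center $X$, and let $p=\mathbb P(X>0)$ and $h=\mathbb EX_+=\mathbb E(-X)_+$. For a log-concave law on $[0,\infty)$, the second moment is at most twice the squared mean [11]. Applying this on each side of $0$ gives
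$$\mathrm{Var}(X)\le\frac{2h^2}{p}+\frac{2h^2}{1-p}=\frac{2\,\mathrm{Cov}(X,1\{X>0\})^2}{p(1-p)}\le2V(X).$$

**Equality.** For the uniform law, a cut with upper mass $p$ explains the fraction $3p(1-p)$ of the variance, whose maximum is $3/4$. For the density $e^{-|x|}/2$, a cut at $x\ge0$ explains the fraction $(1+x)^2/(2(2e^x-1))$, whose maximum is $1/2$. ∎

### 4.6 Proof of Corollary 2.1

Since $\sum_kp_k\mathrm{Var}(z\mid\ell=k)=1$, Theorem 2.4 gives $1/2\le Q_*\le3/4$. In particular, $Q_*/(1-Q_*)^2\le12$. Part (i) follows from Theorems 2.1(a) and 2.2.

For (ii), apply Theorem 2.3 with $K=2$, a uniform trait, and $1-\sqrt3/2<g<t$.

For (iii), take $t<g<1-1/\sqrt2$. Let $z$ be a Laplace variable conditioned on a long symmetric interval and then standardized. It is bounded and log-concave. The ratio $V/\mathrm{Var}$ is continuous under $L^2$ convergence, so $g<1-\sqrt{Q_*}$ if the interval is long enough. In the model of Theorem 2.3 with $K=2$, SCORE+ declines the extra eigenvector and $\hat{\mathcal D}\to1$. With $M=3$, inequality (13) and Lemma 4.3(ii) give (6). ∎
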